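\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\oprocend}{\hfill$\bullet$}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\allowdisplaybreaks

\title{The exact value of timing information in event-triggered control under an average delay constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the timing of transmissions is worth for the stabilization of a linear plant when nothing is known about the delays except a bound $\gamma$ on their long-run average. Packets arrive in order and without error, receptions are acknowledged, the two ends share a clock, payloads are self-delimiting, and any number of packets may be in flight. For every stabilizable plant, $r$ packets and $R$ payload bits per second are enough if $R+r\log_2(1+1/(r\gamma))$ exceeds the entropy rate of the plant. If this quantity is below the entropy rate, then no deterministic causal strategy succeeds. A \emph{phase transition} follows: empty packets at some finite rate suffice if and only if $\gamma$ times the sum of the unstable eigenvalues is less than one. The same threshold holds under bounded disturbances if the delay constraint is imposed on every window of packets, up to an unknown additive constant. The proofs also give the value of the continuous-time packet jamming game with an average delay constraint, for which Giles and Hajek obtained upper and lower bounds.
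\end{abstract}

\section{Introduction}\label{sec:intro}

An unstable plant generates information, and a controller must receive this information as fast as it is generated. Data-rate theorems make this precise: a digital link can support stabilization only if its rate is at least the \emph{entropy rate} of the plant~\cite{TM,NE,HOV}. For noisy links the rate is replaced by a capacity suited to the notion of stability~\cite{SM,MS}.

In event-triggered control~\cite{AB,Tabuada} the sensor decides when to transmit, so the transmission times carry information too. Kofman and Braslavsky~\cite{KB} used this to stabilize a plant with an arbitrarily small payload rate over a link without delay. Khojasteh, Tallapragada, Cort\'es and Franceschetti~\cite{KTCF} asked how much of this gain survives an unknown delay for which no probabilistic model is available. For one threshold rule and a hard bound on the delay, they derived a necessary and a sufficient payload rate, and found a critical delay at which the necessary rate becomes positive. Their two conditions do not coincide. Other triggering rules, as well as disturbances, were left for future work. Related bounds, also under a hard delay bound, appear in~\cite{Ling,LBA,KHCF}, and the use of silence as a free symbol is studied in~\cite{PHL}.

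Khojasteh, Franceschetti and Ranade~\cite{KFR} considered independent random delays, with one empty packet in flight at a time. For an undisturbed scalar plant, they related convergence in probability to the timing capacity of Anantharam and Verd\'u~\cite{AV}. They listed as open the joint use of timing and payload, vector plants, and disturbances.

The closest work in information theory is that of Giles and Hajek~\cite{GH}, in which a jammer delays packets so as to destroy their timing information. For continuous-time packet traffic they solved the game under a hard delay bound, where it is optimal for the jammer to release all packets at regular intervals; see~\cite{KP} for related zero-error results. Under a bound on the \emph{average} delay they obtained upper and lower bounds. To our knowledge the value of that game has remained unknown. The question of how little timing information can be delivered at a given mean delay goes back to Gallager~\cite{Gallager}.

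This paper answers the question of~\cite{KTCF} exactly, over all deterministic causal strategies, when only the average delay is bounded. Individual delays may be unbounded and may depend on the traffic and on the state. We assume in-order, error-free and acknowledged delivery, a common clock, and self-delimiting payloads, and we do not limit the number of packets in flight. If the sensor sends $r$ packets per second and the average delay is at most $\gamma$, then timing is worth
\begin{equation}\label{eq:C}
 C(r,\gamma)=r\log\Big(1+\frac{1}{r\gamma}\Big)
\end{equation}
bits per second. That is, a stabilizable plant with entropy rate $h$ cannot be stabilized with payload rate $R$ if $R+C<h$ (Theorem~\ref{thm:nec}), and can be if $R+C>h$ (Theorem~\ref{thm:suf}). The second statement holds for every admissible delay sequence, with no probability of failure. It extends to bounded disturbances when the delay constraint holds on all windows of packets up to an additive constant, which need not be known. We do not decide the case $R+C=h$. We also show that~\eqref{eq:C} is the value of the average-delay jamming game (Theorem~\ref{thm:game}), where no acknowledgments are used.

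The results rest on a matched pair of strategies. The worst network marks waiting packets at random, and releases a marked packet together with all older ones. The best sensor sends geometrically distributed bursts at Poisson times. We combine this pair with known tools: the volume argument of~\cite{TM}, virtual queues~\cite{Neely}, list decoding completed by feedback~\cite{Ahlswede}, rateless coding for individual noise sequences~\cite{SF,ESSG}, a backspace command~\cite{Schulman}, and the reduction of stabilization to the delivery of a stream of symbols~\cite{SM}.

\subsubsection*{Notation}
Logarithms to the bases $2$ and $e$ are written $\log$ and $\ln$. The Euclidean norm is $\norm{\cdot}$, and $\ball(L)$ is the closed ball of radius $L$ about the origin. The indicator of a condition is $\ind\{\cdot\}$. A \emph{counting function} is a nondecreasing, right-continuous function from $[0,\infty)$ to the nonnegative integers; its jumps may exceed one.

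\section{Problem formulation}\label{sec:setup}

\subsection{System model}
The plant is
\begin{equation}\label{eq:plant}
 \dot x(t)=Ax(t)+Bu(t)+w(t),
\end{equation}
with $x(t)\in\real^n$, $x(0)\in\ball(L)$ for some $L>0$, and a measurable disturbance satisfying $\norm{w(t)}\le W$. We fix a decay rate $\sigma\ge0$ and assume that $(A+\sigma I,B)$ is stabilizable. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ may be complex or repeated. The entropy rate, in bits per second, is
\begin{equation*}
 h=\frac{1}{\ln2}\sum_{i=1}^n\max\{0,\operatorname{Re}\lambda_i+\sigma\}.
\end{equation*}

\subsection{Triggering strategies and controllers}
The sensor sends packets at times $0\le t_s^1\le t_s^2\le\cdots$. Packet $k$ is received without error at a finite time $t_c^k\ge t_s^k$. Packets are received in the order in which they were sent, also when several are received at one instant.

Each packet has a binary payload. Payloads are \emph{self-delimiting}: the $k$th payload belongs to a prefix-free set determined by the first $k-1$ payloads. Any schedule of packet sizes fixed in advance has this property, and size zero is allowed. The convention keeps the packet length from being an uncounted channel.

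A \emph{strategy} consists of a deterministic causal rule for each end. Both ends know $A,B,L,W,\sigma,\gamma$ and the time. The sensor chooses transmission times and payloads from the past of the state and of the reception times. It sends finitely many packets in every bounded interval. The controller chooses a locally integrable input, whose restriction to $[0,t]$ depends only on the reception times and payloads it has seen by time $t$. Knowledge of the reception times at the sensor is also assumed in~\cite{KTCF,KHCF}, where it is obtained through the control input.

\subsection{Delay model}
A \emph{run} of a strategy is an execution for some initial state, disturbance, and delays $\Delta_k=t_c^k-t_s^k$. Fix $\gamma>0$. A run is \emph{admissible} if it has finitely many packets or
\begin{equation}\label{eq:avg}
 \limsup_{N\to\infty}\frac1N\sum_{k=1}^N\Delta_k\le\gamma .
\end{equation}
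For $b\ge0$, a run is \emph{$b$-regular} if
\begin{equation}\label{eq:reg}
 \sum_{k=k_1}^{k_2}\Delta_k\le\gamma(k_2-k_1+1)+b\quad\text{for all }k_1\le k_2 .
\end{equation}
Every $b$-regular run is admissible. The hard delay bound of~\cite{KTCF} is the case $b=0$.

\subsection{Triggering rate and information transmission rate}
Let $N_s(t)$ and $b_s(t)$ be the numbers of packets and of payload bits sent in $[0,t]$. In the terminology of~\cite{KTCF}, the triggering rate and the information transmission rate of a run are
\begin{equation*}
 R_{tr}=\limsup_{t\to\infty}\frac{N_s(t)}{t},\qquad
 R_s=\limsup_{t\to\infty}\frac{b_s(t)}{t}.
\end{equation*}
Given $r>0$ and $R\ge0$, a run is \emph{successful} if
\begin{equation}\label{eq:success}
 R_{tr}\le r,\qquad R_s\le R,\qquad \sup_{t\ge0}e^{\sigma t}\norm{x(t)}<\infty .
\end{equation}
The pair $(r,R)$ is \emph{achievable} if some strategy makes every admissible run with $w=0$ successful.

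The following constants appear in both halves of the proof:
\begin{equation}\label{eq:const}
\begin{aligned}
 \rho&=\frac{r\gamma}{1+r\gamma}, & c&=\frac{r}{1+r\gamma},\\
 \beta&=\frac{1}{\gamma(1+r\gamma)}, & \mu&=\ln\frac1\rho-1+\rho .
\end{aligned}
\end{equation}
They satisfy $\mu>0$, $\rho=c\gamma$, $c=\beta r\gamma$, and
\begin{equation}\label{eq:tangent}
 c+\mu r=r\ln\frac1\rho=C(r,\gamma)\ln2 .
\end{equation}

\section{Necessary condition on the transmission rate}\label{sec:nec}

We first construct a randomized network under which the reception times have nearly the same law, on an exponential scale, whatever the sensor does. A volume argument then gives the necessary condition.

\subsection{A network that hides timing}
The network has to meet~\eqref{eq:reg} against a sensor that reacts to it. It therefore keeps account of the delay it has caused, and marks packets more often as this debt grows. The marking probability itself leaks information, so it is updated only rarely.

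\begin{lemma}\label{lem:network}
For every $\epsilon>0$ there are constants $\delta,b,C_0>0$ and a causal randomized delay policy, which delivers packets only at the times $\delta,2\delta,\dots$, with the following properties.
\begin{enumerate}
\item The delays satisfy~\eqref{eq:reg}, whatever the sensor does.
\item For each $t\in\{\delta,2\delta,\dots\}$ the policy produces a \emph{record} $y$, which ranges over a countable set and determines the reception times in $[0,t]$. There are weights $\pi_t(y)\ge0$ with $\sum_y\pi_t(y)\le1$ such that
\begin{equation}\label{eq:LR}
 \Prob(y)\le\pi_t(y)\,e^{(c+\epsilon)t+(\mu+\epsilon)N(y)+C_0}
\end{equation}
for every sensor whose transmissions are a deterministic causal function of the reception times. Here $N(y)$ is the number of packets received in $[0,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m\ge1$ and $M\ge3$ be integers, to be chosen at the end. Put $\delta=\gamma/(m+1)$ and $a=\rho/m$. A packet is \emph{present} at slot $i\ge1$ if it was sent strictly before $i\delta$ and was not delivered at an earlier slot. The policy keeps a debt $Z_i$ and a stored copy $\bar Z_i$, with $Z_0=\bar Z_0=0$. At slot $i$ it acts as follows.
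\begin{itemize}
\item It sets $\bar Z_i=Z_{i-1}$ if $|Z_{i-1}-\bar Z_{i-1}|\ge M$, and $\bar Z_i=\bar Z_{i-1}$ otherwise. It then sets $\theta_i=\bar Z_i/M^2$ and $p_i=\min\{1,\theta_i\}$.
\item If more than $M$ packets are present, it delivers all of them, and the slot is an \emph{overflow}. Otherwise the slot is \emph{ordinary}. Each present packet is then marked afresh, independently, with probability $p_i$. The newest marked packet and all older packets are delivered. If none is marked, none is delivered.
\item With $J_i$ packets delivered and $Q_i$ present packets left behind, it sets
\begin{equation*}
 \xi_i=Q_i-mJ_i,\qquad Z_i=\max\{0,Z_{i-1}+\xi_i\}.
\end{equation*}
\end{itemize}

\emph{Step 1: the delay constraint.}
We always have $Q_i\le M$ and $|\bar Z_i-Z_{i-1}|<M$. If $Z_{i-1}\ge M^2+M$, then $p_i=1$ and $Q_i=0$. Hence $Z_i\le M^2+2M\le3M^2$ for all $i$. Since $\xi_i\le Z_i-Z_{i-1}$,
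\begin{equation}\label{eq:window}
 \sum_{i=i_1}^{i_2}Q_i\le m\sum_{i=i_1}^{i_2}J_i+3M^2\quad\text{for all }i_1\le i_2 .
\end{equation}
If some packet were never delivered, we would have $J_i=0$ and $Q_i\ge1$ for all large $i$, contradicting~\eqref{eq:window}.

Let $d_k$ be the number of slots at which packet $k$ is left behind, so that $\Delta_k\le(d_k+1)\delta$. We claim that
\begin{equation}\label{eq:dk}
 \sum_{k=k_1}^{k_2}d_k\le m(k_2-k_1+1)+mM+3M^2 .
\end{equation}
Dropping leading zero terms, we may assume $d_{k_1}\ge1$. Let $i_1$ be the first slot at which packet $k_1$ is present, and let $i_2+1$ be the slot at which packet $k_2$ is delivered. The left side of~\eqref{eq:dk} is at most the left side of~\eqref{eq:window}. The packets delivered at slots $i_1,\dots,i_2$ have indices below $k_2$. Those with indices below $k_1$ were present at slot $i_1$, which was not an overflow, so there are at most $M$ of them. This proves~\eqref{eq:dk}, and (i) follows with $b=\delta(mM+3M^2)$.

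\emph{Step 2: the weights.}
Let $t=I\delta$. For each $i\le I$, the record lists $\bar Z_i$, the type of the slot, and $J_i$. Put $\omega_i=1$ if $\bar Z_i=\bar Z_{i-1}$, and $\omega_i=1/(3M^3)$ otherwise. Put
\begin{equation*}
 \omega_i'=\begin{cases}
 J_i^{-2}, & \text{overflow},\\
 e^{-a}, & \text{ordinary},\ J_i=0,\\
 e^{-a}p_i(1+p_i/a)^{-J_i}, & \text{ordinary},\ J_i\ge1 .
 \end{cases}
\end{equation*}
The sum of $\omega_i$ over $\bar Z_i\in\{0,\dots,3M^2\}$ is $1+1/M$. Given $\bar Z_i$, the sum of $\omega_i'$ over the type and $J_i$ is at most
\begin{equation*}
 \sum_{j>M}j^{-2}+e^{-a}(1+a)\le\frac1M+1 .
\end{equation*}
Therefore the weights $\pi_t(y)=\prod_{i\le I}(1+1/M)^{-2}\omega_i\omega_i'$ have sum at most one.

\emph{Step 3: the likelihood ratio.}
Fix a sensor as in (ii) and a record $y$ of positive probability, and write $N=N(y)$. The past record determines $\bar Z_i$ and the number of packets present at slot $i$. Thus $\Prob(y)$ is a product over the ordinary slots. The factor of slot $i$ is $(1-p_i)^{Q_i}$ if $J_i=0$, and $p_i(1-p_i)^{Q_i}$ if $J_i\ge1$. We have $1-p_i\le e^{-\theta_i}$ and $p_i\le\theta_i$. The logarithm of the ratio of this factor to $\omega_i'$ is therefore at most
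\begin{equation}\label{eq:slot}
 a+J_i\ln\frac{\rho+m\theta_i}{\rho}-\theta_iQ_i\le a+\mu J_i-\theta_i\xi_i ,
\end{equation}
where we used $\ln(\rho+m\theta_i)\le\rho+m\theta_i-1$.

By~\eqref{eq:window},
\begin{equation*}
 \sum_{i\le I}|\xi_i|\le V:=2mN+3M^2 .
\end{equation*}
At an ordinary slot $|\xi_i|\le mM$. Using $Z_i^2\le(Z_{i-1}+\xi_i)^2$, we get
\begin{align*}
 \bar Z_i\xi_i&\ge Z_{i-1}\xi_i-M|\xi_i|\\
 &\ge\tfrac12(Z_i^2-Z_{i-1}^2)-(m+1)M|\xi_i| .
\end{align*}
The debt does not increase at an overflow, so the increments of $Z_i^2$ over the ordinary slots have a nonnegative sum. Hence the terms $-\theta_i\xi_i$ in~\eqref{eq:slot} add up to at most $(m+1)V/M$.

The total variation of the debt is at most $V$, so the stored copy changes at most $V/M$ times. An overflow contributes $2\ln J_i\le2J_i(\ln M)/M$, since $J_i>M\ge3$. Altogether,
\begin{multline*}
 \ln\frac{\Prob(y)}{\pi_t(y)}\le\Big(a+\frac2M\Big)I+\Big(\mu+\frac{2\ln M}{M}\Big)N\\
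 +\frac{2mN+3M^2}{M}\big(m+1+\ln(3M^3)\big).
\end{multline*}
Finally, $aI=c(1+1/m)t$ and $I=(m+1)t/\gamma$. Taking first $m$ and then $M$ large gives~\eqref{eq:LR}.
\end{proof}

\subsection{The necessary condition}

\begin{theorem}\label{thm:nec}
In the model of Section~\ref{sec:setup}, suppose that
\begin{equation*}
 R+r\log\Big(1+\frac1{r\gamma}\Big)<h .
\end{equation*}
Then there is $b<\infty$ with the following property. For every strategy and Lebesgue-almost every $x(0)\in\ball(L)$, some $b$-regular run from $x(0)$ with $w=0$ is not successful. In particular, $(r,R)$ is not achievable.
\end{theorem}

\begin{proof}
By~\eqref{eq:tangent} we can choose $\epsilon>0$ such that
\begin{equation*}
 \Gamma_\epsilon:=c+\epsilon+(\mu+\epsilon)(r+\epsilon)+(R+\epsilon)\ln2<h\ln2 .
\end{equation*}
Take the policy and the constant $b$ of Lemma~\ref{lem:network}. Fix a strategy, set $w=0$, and let $\Prob_{x_0}$ be the law of the run from $x_0$. For fixed $x_0$ the sensor is of the kind considered in Lemma~\ref{lem:network}(ii).

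For an integer $D\ge1$, let $\mathcal G_D$ be the event that, at all slot times $t$,
\begin{gather*}
 N_s(t)\le(r+\epsilon)t+D,\qquad b_s(t)\le(R+\epsilon)t+D,\\
 \norm{x(t)}\le De^{-\sigma t}.
\end{gather*}
Let $\mathcal E_D=\{x_0\in\ball(L):\Prob_{x_0}(\mathcal G_D)\ge1/2\}$. If all $b$-regular runs from $x_0$ are successful, then $x_0\in\mathcal E_D$ for some $D$. It is enough to show that each $\mathcal E_D$ is a null set.

Fix a slot time $t$. A \emph{transcript} $\tilde y$ is a record $y$ together with the payloads of the $N(y)$ received packets. Let $|\tilde y|$ be the total length of these payloads, and put $\Pi(\tilde y)=\pi_t(y)2^{-|\tilde y|}$. Kraft's inequality, applied to one payload after another, gives $\sum\Pi(\tilde y)\le1$.

A transcript determines the input on $[0,t]$, so that $x(t)=e^{At}x_0+\eta(\tilde y)$. Define
\begin{equation*}
 S_{\tilde y}=\{x_0\in\ball(L):\norm{e^{At}x_0+\eta(\tilde y)}\le De^{-\sigma t}\}.
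\end{equation*}
Split $\real^n$ into the spectral subspace of the eigenvalues with $\operatorname{Re}\lambda_i+\sigma>0$ and the complementary spectral subspace. On the first, $e^{(A+\sigma I)t}$ has determinant $2^{ht}$ and maps the projection of $S_{\tilde y}$ into a ball of fixed radius. The projection onto the second is bounded. Hence $S_{\tilde y}$ has volume at most $C_1 2^{-ht}$, with $C_1$ independent of $t$ and $\tilde y$.

For $x_0\in\mathcal E_D$, sum~\eqref{eq:LR} over the transcripts that occur on $\mathcal G_D$. This gives
\begin{equation*}
 \frac12\le C_2\,e^{\Gamma_\epsilon t}\sum_{\tilde y}\Pi(\tilde y)\,\ind\{x_0\in S_{\tilde y}\},
\end{equation*}
with $C_2$ independent of $t$ and $x_0$. The right side is a measurable function of $x_0$ with integral at most $C_1C_2e^{\Gamma_\epsilon t}2^{-ht}$. The outer measure of $\mathcal E_D$ is at most twice this number, which tends to zero as $t\to\infty$.
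\end{proof}

\begin{remark}
The theorem makes no assumption on the triggering rule, the quantizer or the controller, and $b$ does not depend on them. The constant $b$ may be large, however. The theorem says nothing about the hard bound $b=0$. \oprocend
\end{remark}

\section{Sufficient condition on the transmission rate}\label{sec:suf}

We identify a traffic pattern whose timing cannot be hidden, turn it into a deterministic protocol, and use the protocol to carry a quantized description of the plant.

\subsection{Traffic that resists delay}
Let $X$ be the compound Poisson process, with $X(0)=0$, in which bursts of $j$ packets occur at rate $\beta\rho^j$ for each $j\ge1$. By~\eqref{eq:const},
\begin{equation*}
 \sum_{j\ge1}\beta\rho^j=c,\qquad\sum_{j\ge1}j\beta\rho^j=r .
\end{equation*}
Thus bursts occur at rate $c$ and packets at rate $r$. The next result shows that any fixed sequence of reception times is unlikely to be a slightly delayed copy of $X$.

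\begin{lemma}\label{lem:traffic}
For every counting function $y$, every $T>0$ and every integer $N\ge0$,
\begin{multline}\label{eq:traffic}
 \Ex\Big[\ind\{X(T)=N,\ X\ge y\text{ on }[0,T]\}\,e^{-\beta\int_0^T(X-y)}\Big]\\
 \le\rho^Ne^{-cT}.
\end{multline}
\end{lemma}

\begin{proof}
The left side vanishes if $N<y(T)$. For integers $q\ge0$, let $f_t(q)$ be the left side of~\eqref{eq:traffic} with $T=t$ and $N=y(t)+q$. We show that
\begin{equation}\label{eq:fbound}
 f_t(q)\le\rho^{y(t)+q}e^{-ct}.
\end{equation}
This holds at $t=0$, where $f_0(q)=\ind\{q=y(0)=0\}$. Between the jumps of $y$, the forward equation reads
\begin{equation*}
 \frac{d}{dt}f_t(q)=-(c+\beta q)f_t(q)+\beta\sum_{j=1}^q\rho^jf_t(q-j).
\end{equation*}
The right side of~\eqref{eq:fbound} solves the same equation, because its $q$ summands are equal and cancel the term in $\beta q$. The system is triangular with nonnegative off-diagonal coefficients, so induction on $q$ shows that~\eqref{eq:fbound} is preserved.

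At a time $t$ where $y$ jumps by $j$, almost surely $X$ does not jump. Hence $f_t(q)=f_{t^-}(q+j)$, and~\eqref{eq:fbound} is again preserved.
\end{proof}

\begin{remark}
The following observation explains why Lemmas~\ref{lem:network} and~\ref{lem:traffic} match; it is not used in the proofs. Feed $X$ to a queue that marks each waiting packet at rate $\beta$ and releases it with all older packets. The queue length moves from $q$ to $q+j$ at rate $\beta\rho^j$, and back at rate $\beta$. It is therefore reversible, with stationary law proportional to $\rho^q$ and mean $r\gamma$. In equilibrium the mean delay is $\gamma$, and the output has the same law as the input. Reversibility of this kind is familiar from Hammersley's process and from batch queues~\cite{AD,Martin}. \oprocend
\end{remark}

\subsection{A communication protocol}
Condition~\eqref{eq:avg} does not restrict any finite set of delays, so the controller can be misled for a while. We allow decoding errors, and make the network pay for each of them in delay.

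A \emph{protocol} divides time into rounds whose endpoints are known to both ends as they occur. At the start of a round, the sensor selects a \emph{command} from a finite set. At its end, the controller outputs a command or nothing, and the sensor knows this output. The \emph{gain} $\chi$ of the round is $1$ if the output is the selected command, $0$ if there is no output, and $-1$ otherwise.

\begin{lemma}\label{lem:protocol}
Let $0<h'<R+C(r,\gamma)$. There is $\delta>0$ such that, for all sufficiently large $P$, there are constants $\tau_*,\beta_*>0$ and a deterministic protocol with $\floor{2^{h'P}}$ commands that has the following properties for arbitrary delays. Its rates satisfy $R_{tr}\le r$ and $R_s\le R$. Every round has a duration $\tau\le\tau_*$ and a gain
\begin{equation}\label{eq:gain}
 \chi\ge\frac{\tau}{P}-\beta_*\sum_{k}(\Delta_k-\gamma-\delta),
\end{equation}
where the sum is over the packets sent in that round.
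\end{lemma}

\begin{proof}
Choose $r'<r$ and $\delta>0$ such that $h'<R+C(r',\gamma+2\delta)$. In this proof, $\rho,c,\beta$ and $X$ are those associated with the pair $(r',\gamma+2\delta)$. Put
\begin{equation*}
 \Gamma=R\ln2+r'\ln\frac1\rho,\qquad H=h'\ln2,\qquad\alpha=\Gamma+c .
\end{equation*}
Since $H<\Gamma$, there is an integer $\nu\ge2$ with
\begin{equation}\label{eq:nu}
 \frac{\Gamma-1/\nu}{\nu+\alpha}>\frac{H}{\nu-1}.
\end{equation}
Set $T=HP/(\nu-1)$, so that there are at most $e^{(\nu-1)T}$ commands. All estimates below are for large $T$, with the preceding constants fixed.

Put $G=\floor{RT}$ and $U=\ceil{T^{2/3}}$. The variance of $X(T)$ is $O(T)$. By Chebyshev's inequality there is an integer $N$ with
\begin{equation}\label{eq:N}
 |N-r'T|\le T^{2/3},\qquad\Prob(X(T)=N)\ge1/T .
\end{equation}

\emph{Step 1: the code.}
A \emph{word} $s$ consists of times $0\le s_1\le\dots\le s_N\le T$ and $G$ bits, which are divided among the $N$ packets in a fixed way. An \emph{observation} $y$ consists of multiples $y_1\le\dots\le y_N$ of $\delta$ in $[0,2T]$ and $G$ bits. The number of observations is at most $2^{N+2T/\delta+1+G}\le e^{\kappa T}$, for some $\kappa$ independent of $T$. Define the score
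\begin{equation*}
 \Lambda(s,y)=\frac{2^Ge^{cT}}{T\rho^{N}}\exp\Big(-\beta\sum_{k=1}^N(y_k-s_k)\Big)
\end{equation*}
if the bits agree and $s_k\le y_k$ for all $k$. Otherwise set $\Lambda(s,y)=0$.

Draw a random word by taking its times from $X$ conditioned on $X(T)=N$, and its bits independently and uniformly. Identify $y$ with the counting function of its times. If $s_k\le y_k$ for all $k$, then $X\ge y$ on $[0,T]$ and $\int_0^T(X-y)\le\sum_k(y_k-s_k)$. Lemma~\ref{lem:traffic} and~\eqref{eq:N} therefore give $\Ex\Lambda(s,y)\le1$ for every $y$.

Assign to each command $\nu^2$ random words $s^1,\dots,s^{\nu^2}$, all independent. Given observations $y^1,\dots,y^j$ with $j\le\nu^2$, the \emph{list} consists of the commands for which
\begin{equation*}
 \prod_{f=1}^j\Lambda(s^f,y^f)\ge e^{\nu T},
\end{equation*}
taken in a fixed order. For fixed observations, the commands are on the list independently, each with probability at most $e^{-\nu T}$ by Markov's inequality. The list thus has more than $\ell:=\ceil{\kappa\nu^2}$ entries with probability at most $e^{-(\ell+1)T}$. There are at most $\nu^2e^{\kappa\nu^2T}$ sequences of observations. Hence, for large $T$, there is an assignment under which no list has more than $\ell$ entries. We fix one.

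\emph{Step 2: the frames.}
Divide time into frames of length $T'=T+(\ell+2)U$. A round consists of at most $\nu^2$ frames. In the $j$th frame of a round, with time measured from the start of the frame, the sensor sends:
\begin{itemize}
\item $N$ \emph{data} packets, according to the $j$th word of the selected command;
\item a \emph{guard} burst of $U$ empty packets at time $T$;
\item a \emph{flag} burst of $U$ empty packets at time $T+(1+i)U$, where $i\in\{0,\dots,\ell\}$ is specified below.
\end{itemize}
Every frame has $N'=N+2U$ packets, so the controller knows the frame and the role of each packet by counting. Also $R_{tr}=N'/T'\le r$ for large $T$, and $R_s=G/T'\le R$.

If the data packets have not all arrived before time $T+U$, the sensor uses $i=0$ and the round ends with this frame, without output. Otherwise their payloads, and their reception times rounded up to multiples of $\delta$, form the observation $y^j$. Both ends compute the list. The sensor takes for $i$ the position of its command on the list, or $i=0$ if the command is absent.

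The controller reads the value $\hat\imath$ if the first flag packet arrives in $[T+(1+\hat\imath)U,\,T+(2+\hat\imath)U)$. It reads $0$ if this packet does not arrive within the frame. If $\hat\imath\ge1$, the round ends with this frame, and the controller outputs entry $\hat\imath$ of the list if there is one. If $\hat\imath=0$, the round continues, unless $j=\nu^2$, in which case it ends without output. The sensor knows the reception times and can follow these decisions.

Call a frame \emph{clean} if the first packet of each of its two bursts has delay less than $U$. In a clean frame the data arrive in time and $\hat\imath=i$. In any other frame, in-order delivery forces all $U$ packets of one burst to have delay at least $U$. The delays of that frame then add up to at least $T^{4/3}$.

\emph{Step 3: the gain.}
Let $D_f$ be the total delay of the $N'$ packets sent in frame $f$, and put
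\begin{equation*}
 \phi_f=\ln\frac{2^Ge^{cT}}{T\rho^N}-\beta\delta N-\beta D_f .
\end{equation*}
In a clean frame the transmitted word has score at least $e^{\phi_f}$. Using~\eqref{eq:N} and $c=\beta r'(\gamma+2\delta)$, we have for large $T$
\begin{align}
 \phi_f&\le\alpha T-\beta D_f,\label{eq:phi1}\\
 \phi_f&=\Gamma T+o(T)-\beta\big(D_f-(\gamma+\delta)N'\big),\label{eq:phi2}
\end{align}
where the $o(T)$ term does not depend on the run. We claim that a round of $j$ frames satisfies
\begin{equation}\label{eq:round}
 (\nu+\alpha)T\chi\ge\sum_{f=1}^j\Big(\phi_f-\frac T\nu\Big).
\end{equation}
There are three cases.
\begin{itemize}
\item All frames are clean and there is an output. Then $\chi=1$. The selected command was not on the list before frame $j$, so $\sum_{f<j}\phi_f<\nu T$. Moreover $\phi_j\le\alpha T$ by~\eqref{eq:phi1}.
\item All frames are clean and there is no output. Then $\chi=0$, $j=\nu^2$, and $\sum_{f\le j}\phi_f<\nu T$.
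\item Some frame is not clean. Then $\chi\ge-1$. By~\eqref{eq:phi1}, the right side of~\eqref{eq:round} is at most $\nu^2\alpha T-\beta T^{4/3}$, which is below $-(\nu+\alpha)T$ for large $T$.
\end{itemize}
This proves~\eqref{eq:round}. Now substitute~\eqref{eq:phi2} and set $\beta_*=\beta/((\nu+\alpha)T)$. The round lasts $\tau=jT'$, and $T'/P\to H/(\nu-1)$. Hence~\eqref{eq:nu} gives~\eqref{eq:gain} for large $T$, with $\tau_*=\nu^2T'$.
\end{proof}

\subsection{The sufficient condition}
We need one standard covering estimate.

\begin{lemma}\label{lem:cover}
Let $h'>h$. For all large $P$ there is a set $\mathcal Q\subset\real^n$ with $|\mathcal Q|+2\le2^{h'P}$ and
\begin{equation*}
 e^{(A+\sigma I)P}\ball(1)\subset\mathcal Q+\ball(1/2).
\end{equation*}
\end{lemma}

\begin{proof}
Let $a_1\ge\dots\ge a_n$ be the singular values of $e^{(A+\sigma I)P}$. By Yamamoto's theorem~\cite{Yamamoto}, $(\ln a_i)/P\to\operatorname{Re}\lambda_i+\sigma$, with the eigenvalues ordered by decreasing real part. The image of $\ball(1)$ lies in a box with sides $2a_i$. This box is covered by at most $\prod_i(1+2\sqrt n\,a_i)=2^{hP+o(P)}$ cubes of side $1/\sqrt n$. Take their centers.
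\end{proof}

\begin{theorem}\label{thm:suf}
In the model of Section~\ref{sec:setup}, suppose that
\begin{equation*}
 R+r\log\Big(1+\frac1{r\gamma}\Big)>h .
\end{equation*}
\begin{enumerate}
\item There is a strategy under which every admissible run with $w=0$ is successful. Thus $(r,R)$ is achievable.
\item If $\sigma=0$, there is a strategy with $R_{tr}\le r$ and $R_s\le R$ that has the following property. For every $b$, the state is bounded uniformly over all $b$-regular runs with $\norm{w(t)}\le W$. The strategy does not depend on $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $h'$ with $h<h'<R+C(r,\gamma)$, and take $P$ large enough for Lemmas~\ref{lem:protocol} and~\ref{lem:cover}.

\emph{Step 1: the symbols.}
Write $x=x^0+\eta$, where $\dot\eta=A\eta+Bu$ and $\eta(0)=0$. Both ends know $\eta$, so the sensor knows the uncontrolled trajectory $x^0$. Let $v_j=v_0e^{-\sigma jP}$, where
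\begin{equation*}
 v_0=L+2W\int_0^P\norm{e^{As}}\,ds .
\end{equation*}
Set $\zeta_0=0$. If $\norm{x^0(jP)-\zeta_j}\le v_j$, Lemma~\ref{lem:cover} provides $q_j\in\mathcal Q$ with
\begin{equation*}
 \norm{e^{AP}(x^0(jP)-\zeta_j)-v_{j+1}q_j}\le v_{j+1}/2 .
\end{equation*}
Set $\zeta_{j+1}=e^{AP}\zeta_j+v_{j+1}q_j$. In both (i) and (ii), the disturbance contributes at most $v_{j+1}/2$ over one period. Hence $\norm{x^0(jP)-\zeta_j}\le v_j$ for all $j$.

In case (i), all symbols $q_j$ are determined by $x(0)$, and we call all of them \emph{available} from time zero. In case (ii), the first $\floor{t/P}$ symbols are available at time $t$.

\emph{Step 2: delivery of the symbols.}
The controller keeps a string $\hat q$, initially empty. The commands are: append a given element of $\mathcal Q$, delete the last symbol if there is one, and do nothing. Surplus commands also do nothing. The controller executes each output of the protocol.

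At the start of a round, the sensor selects deletion if $\hat q$ is not a prefix of the available string. Otherwise it selects the appending of the next available symbol. If there is no such symbol, it selects the command that does nothing, and the round is \emph{idle}.

Let $t_i$ be the starting time of round $i$, with $t_0=0$. Let $S_i$ be the length of the longest common prefix of $\hat q$ and the available string at time $t_i$, minus the number of remaining symbols of $\hat q$. Any command lowers this quantity by at most one. The selected command of a round that is not idle raises it by one. Newly available symbols cannot lower it. Hence $S_{i+1}\ge S_i+\chi$ in every round that is not idle.

Consider the lag $\psi_i=t_i/P-S_i$, with $\psi_0=0$. If round $i$ is not idle, then~\eqref{eq:gain} gives
\begin{equation}\label{eq:lag}
 \psi_{i+1}\le\psi_i+\beta_*\sum_{k\in\text{round }i}(\Delta_k-\gamma-\delta).
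\end{equation}
If it is idle, then $S_i=\floor{t_i/P}$, and so $\psi_{i+1}\le\tau_*/P+2$.

In case (i) no round is idle. The partial sums $\sum_{k\le N}(\Delta_k-\gamma-\delta)$ are bounded above by~\eqref{eq:avg}, so $\sup_i\psi_i<\infty$. In case (ii), we sum~\eqref{eq:lag} from the last idle round, or from time zero if there is none. By~\eqref{eq:reg}, $\psi_i\le\tau_*/P+2+\beta_*b$.

In both cases there is therefore an integer $D$ such that, at every time $t$, all but the last $D$ of the first $\floor{t/P}$ symbols are held correctly by the controller. In case (ii), $D$ depends on the run only through $b$.

\emph{Step 3: the input.}
Let $\hat q_i$ be the symbols held at time $t$, with missing symbols replaced by zero. For $jP\le t<(j+1)P$, the controller forms the estimate
\begin{equation*}
 \hat x(t)=\eta(t)+\sum_{i=0}^{j-1}e^{A(t-(i+1)P)}v_{i+1}\hat q_i .
\end{equation*}
With the true symbols, the sum equals $e^{A(t-jP)}\zeta_j$, which is within a constant times $e^{-\sigma t}$ of $x^0(t)$. Only the last $D$ terms can be wrong, and each changes the sum by at most a constant, depending on $D$, times $e^{-\sigma t}$. Thus the estimation error $z=x-\hat x$ satisfies $\norm{z(t)}\le C_De^{-\sigma t}$.

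Choose $K$ such that $A+\sigma I-BK$ is Hurwitz, and apply $u=-K\hat x$. Then $\dot x=(A-BK)x+BKz+w$. Both claims follow by variation of constants.
\end{proof}

\begin{remark}
Simultaneous transmissions are not essential. Postpone the $k$th packet of each frame by $k\min\{\delta,U\}/(2N')$, and regard this as part of the delay. The delays grow by at most $\delta/2$, which the margin in~\eqref{eq:lag} absorbs. The resulting strategy has a positive minimum inter-event time. \oprocend
\end{remark}

\section{Phase transition behavior}\label{sec:phase}

Let $R_s^*(r,\gamma)$ be the infimum of those $R\ge0$ for which $(r,R)$ is achievable.

\begin{corollary}\label{cor:phase}
In the model of Section~\ref{sec:setup},
\begin{align*}
 R_s^*(r,\gamma)&=\max\Big\{0,\ h-r\log\Big(1+\frac1{r\gamma}\Big)\Big\},\\
 \inf_{r>0}R_s^*(r,\gamma)&=\max\Big\{0,\ h-\frac{1}{\gamma\ln2}\Big\}.
\end{align*}
Moreover, $(r,0)$ is achievable for some finite $r$ if and only if
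\begin{equation}\label{eq:critical}
 \gamma\sum_{i=1}^n\max\{0,\operatorname{Re}\lambda_i+\sigma\}<1 .
\end{equation}
\end{corollary}

\begin{proof}
The first formula follows from Theorems~\ref{thm:nec} and~\ref{thm:suf}. The function $C(r,\gamma)$ is strictly increasing in $r$, with limit $1/(\gamma\ln2)$, which gives the second. If~\eqref{eq:critical} holds, then $C(r,\gamma)>h$ for large $r$. Otherwise $C(r,\gamma)<h$ for every finite $r$.
\end{proof}

Each packet is thus worth $\log(1+1/(r\gamma))$ bits beyond its payload. This depends only on the ratio of the mean triggering interval $1/r$ to the mean delay. For an unstable scalar plant the critical average delay is $1/(A+\sigma)$. Below it, timing can replace the payload entirely. Above it, a payload is needed at every finite triggering rate.

Timing never loses all of its value, since $R_s^*<h$ for every finite $\gamma$ when $h>0$. In contrast, the threshold rule of~\cite{KTCF}, which keeps one packet in flight, needs more than $h$ bits per second when the delay is large. It is also useful to compare with~\cite{AV,KFR}. With one empty packet in flight and independent exponential delays of mean $\gamma$, the capacity is $1/(e\gamma)$ nats per second. With many packets in flight, the limit found here is $e$ times larger, although it must hold for all admissible delays.

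As an example, take $A=2.4$ and $\sigma=0.2$, as in one of the simulations of~\cite{KTCF}, so that $h\approx3.75$ bits/sec. The critical average delay is about $0.385$ sec. For $\gamma=0.2$ sec we have $C(2,\gamma)\approx3.61$ and $C(2.5,\gamma)\approx3.96$. Hence $2.5$ empty packets per second are enough, and $2$ are not.

\section{Extension to jammed timing channels}\label{sec:game}

In the game of Giles and Hajek~\cite{GH}, a sender chooses a random counting function $X$ of rate $r$. A jammer delays the packets and produces a counting function $Y\le X$. The payoff to the sender is the mutual information rate. The delay accumulated up to time $t$ is $\int_0^t(X-Y)$. Write $I_t$ for the mutual information, in bits, between the restrictions of $X$ and $Y$ to $[0,t]$.

An average delay constraint can be imposed in expectation or on every sample path, and the jammer may or may not be required to be causal. We prove the lower bound for noncausal jammers constrained in expectation, and the upper bound with a causal jammer constrained on every path.

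\begin{theorem}\label{thm:game}
Let $r,\gamma>0$.
\begin{enumerate}
\item Let $X$ be the process of Lemma~\ref{lem:traffic}. If $Y\le X$ is any jointly distributed random counting function with
\begin{equation*}
 \limsup_{t\to\infty}\frac1t\,\Ex\int_0^t(X-Y)\le r\gamma,
\end{equation*}
then $\liminf_{t\to\infty}I_t/t\ge C(r,\gamma)$.
\item For every $\epsilon'>0$ there are a constant $b$ and a causal jammer that satisfies~\eqref{eq:reg} on every input path, such that $\limsup_{t\to\infty}I_t/t\le C(r,\gamma)+\epsilon'$ for every input with $\limsup_{t\to\infty}\Ex X(t)/t\le r$.
\end{enumerate}
Hence the max-min and min-max information rates both equal $r\log(1+1/(r\gamma))$.
\end{theorem}

\begin{proof}
For (i), put
\begin{equation*}
 F(X,y)=\frac{\ind\{X\ge y\text{ on }[0,t]\}\,e^{ct-\beta\int_0^t(X-y)}}{\rho^{X(t)}\,(X(t)+1)(X(t)+2)} .
\end{equation*}
Since $\sum_{N\ge0}1/((N+1)(N+2))=1$, Lemma~\ref{lem:traffic} gives $\Ex F(X,y)\le1$ for every fixed $y$. So $F$ has mean at most one under the product of the laws of $X$ and $Y$. The variational inequality for relative entropy gives $I_t\ln2\ge\Ex\ln F(X,Y)$. By Jensen's inequality,
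\begin{multline*}
 I_t\ln2\ge rt\ln\frac1\rho+ct-\beta\,\Ex\int_0^t(X-Y)\\
 -2\ln(rt+2).
\end{multline*}
The claim follows from $c=\beta r\gamma$.

For (ii), use the policy of Lemma~\ref{lem:network}, whose marks are drawn independently of the input. The output changes only at slot times, so it is enough to consider such times $t$. The record $y$ determines $Y$ on $[0,t]$. Since the weights $\pi_t$ have sum at most one,
\begin{align*}
 I_t\ln2&\le\Ex\ln\frac{\Prob(y\mid X)}{\pi_t(y)}\\
 &\le(c+\epsilon)t+(\mu+\epsilon)\Ex X(t)+C_0 .
\end{align*}
Now use~\eqref{eq:tangent} and take $\epsilon$ small.
\end{proof}

\section{Conclusions}\label{sec:conc}

On an in-order, acknowledged link with a common clock and average delay at most $\gamma$, the timing of $r$ packets per second replaces exactly $r\log(1+1/(r\gamma))$ bits per second of payload in the data-rate theorem. The same expression is the value of the average-delay jamming game.

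Several questions remain. We have not settled the case in which the total rate equals the entropy rate, nor found the threshold for a given positive $b$ in~\eqref{eq:reg}. The protocol is obtained by a random coding argument and uses long frames, so its transients may be large. It would be useful to know whether a simple threshold rule that transmits in bursts can approach the same limit, and what is lost when the sensor does not learn the reception times.

\begin{thebibliography}{99}

\bibitem{TM} S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~7, pp. 1056--1068, 2004.

\bibitem{NE} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, pp. 413--436, 2004.

\bibitem{HOV} J.~Hespanha, A.~Ortega, and L.~Vasudevan, ``Towards the control of linear systems with minimum bit-rate,'' in \emph{Int. Symp. Mathematical Theory of Networks and Systems}, 2002.

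\bibitem{SM} A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link. Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, pp. 3369--3395, 2006.

\bibitem{MS} A.~S. Matveev and A.~V. Savkin, \emph{Estimation and Control over Communication Networks}. Birkh\"auser, 2009.

\bibitem{AB} K.~J. \AA str\"om and B.~M. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{IEEE Conf. Decision and Control}, 2002, pp. 2011--2016.

\bibitem{Tabuada} P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, pp. 1680--1685, 2007.

\bibitem{KB} E.~Kofman and J.~H. Braslavsky, ``Level crossing sampling in feedback stabilization under data-rate constraints,'' in \emph{IEEE Conf. Decision and Control}, 2006, pp. 4423--4428.

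\bibitem{KTCF} M.~J. Khojasteh, P.~Tallapragada, J.~Cort\'es, and M.~Franceschetti, ``The value of timing information in event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~3, 2020; arXiv:1609.09594.

\bibitem{Ling} Q.~Ling, ``Bit rate conditions to stabilize a continuous-time scalar linear system based on event triggering,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, 2017.

\bibitem{LBA} S.~Linsenmayer, R.~Blind, and F.~Allg\"ower, ``Delay-dependent data rate bounds for containability of scalar systems,'' \emph{IFAC-PapersOnLine}, vol.~50, no.~1, pp. 7875--7880, 2017.

\bibitem{KHCF} M.~J. Khojasteh, M.~Hedayatpour, J.~Cort\'es, and M.~Franceschetti, ``Exploiting timing information in event-triggered stabilization of linear systems with disturbances,'' arXiv:1805.01969.

\bibitem{PHL} J.~Pearson, J.~P. Hespanha, and D.~Liberzon, ``Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~5, pp. 2286--2301, 2017.

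\bibitem{KFR} M.~J. Khojasteh, M.~Franceschetti, and G.~Ranade, ``Stabilizing a linear system using phone calls when time is information,'' arXiv:1804.00351.

\bibitem{AV} V.~Anantharam and S.~Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp. 4--18, 1996.

\bibitem{GH} J.~Giles and B.~Hajek, ``An information-theoretic and game-theoretic study of timing channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~9, pp. 2455--2477, 2002.

\bibitem{KP} M.~Kova\v{c}evi\'c and P.~Popovski, ``Zero-error capacity of a class of timing channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, pp. 6796--6800, 2014.

\bibitem{Gallager} R.~G. Gallager, ``Basic limits on protocol information in data communication networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~4, pp. 385--398, 1976.

\bibitem{Neely} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

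\bibitem{Ahlswede} R.~Ahlswede, ``Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.}, vol.~25, pp. 239--252, 1973.

\bibitem{SF} O.~Shayevitz and M.~Feder, ``Achieving the empirical capacity using feedback: Memoryless additive models,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~3, 2009.

\bibitem{ESSG} K.~Eswaran, A.~D. Sarwate, A.~Sahai, and M.~Gastpar, ``Zero-rate feedback can achieve the empirical capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, 2010.

\bibitem{Schulman} L.~J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp. 1745--1756, 1996.

\bibitem{AD} D.~Aldous and P.~Diaconis, ``Hammersley's interacting particle process and longest increasing subsequences,'' \emph{Probab. Theory Related Fields}, vol.~103, pp. 199--213, 1995.

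\bibitem{Martin} J.~B. Martin, ``Batch queues, reversibility and first-passage percolation,'' \emph{Queueing Systems}, vol.~62, pp. 411--427, 2009.

\bibitem{Yamamoto} T.~Yamamoto, ``On the extreme values of the roots of matrices,'' \emph{J. Math. Soc. Japan}, vol.~19, pp. 173--178, 1967.

\end{thebibliography}

\end{document}
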